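\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calT}{\mathcal T}
\newcommand{\calE}{\mathcal E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calW}{\mathcal W}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Thermodynamic turnpikes without a priori bounds]{Turnpikes for thermodynamic port-Hamiltonian systems without a priori bounds on optimal trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

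\begin{abstract}
The manifold turnpike theorem for irreversible port-Hamiltonian systems assumes that optimal trajectories are bounded uniformly in the horizon. We determine what holds without this assumption, for costs with a positive entropy weight, bounded optimal values and a coercive terminal condition. If the gradient of the Hamiltonian is a diffeomorphism of the state space and the input power obeys a growth bound, we estimate the integrated squared distance to thermodynamic equilibrium by an explicit function of the data. In the worst case over input maps, the estimate is sharp along a sequence of horizons. In particular, the integral turnpike holds for all such input maps if and only if the entropy production globally dominates the squared distance to equilibrium. Heat exchanger networks satisfy this inequality. For a body with linear friction the turnpike fails, even with a constant input vector transversal to the equilibria.
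\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian (pH) systems \cite{RMS13a,RMS13b} build both laws of thermodynamics into the state equation. The supplied energy, entropy and exergy are therefore natural costs for a state transition. For linear pH systems, minimizing the energy supply leads to a turnpike towards a subspace \cite{SPFWM21}.

Maschke, Philipp, Schaller, Worthmann and Faulwasser \cite[Theorem~8]{MPSWF22} obtained a nonlinear counterpart: optimal trajectories $x^\star$ satisfy
\begin{equation}\label{eq:intro}
\int_0^{t_f}\dist^2(x^\star(t),\calT)\dt\le C
\end{equation}
independently of the horizon $t_f$, where $\calT$ is the manifold of thermodynamic equilibria. Their theorem assumes that the optimal trajectories for all horizons lie in one compact set \cite[Assumption~6]{MPSWF22}. This is a hypothesis on the unknown solutions. Its relaxation is posed as a problem in \cite[Section~5]{MPSWF22}, where transversality of the input vector field to $\calT$ is suggested as a tool.

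The theory was extended to coupled reversible-irreversible systems in \cite{PSWFM24}, and global existence of trajectories and existence of optimal controls were studied in \cite{EMPSW24}. Karsai \cite{Karsai} proves a manifold turnpike for nonlinear pH descriptor systems, assuming that optimal trajectories stay in a region where the dissipation controls the distance to the manifold. The turnpike proofs rest on dissipativity, as in \cite{FKJB17,TZ18}. To our knowledge, it has not been decided whether the a priori bound is needed for \eqref{eq:intro}, nor what replaces \eqref{eq:intro} in its absence.

We answer both questions, for the reversible-irreversible class. We assume that the entropy has positive weight in the cost, that the terminal condition is coercive (a compact terminal set suffices), and that the optimal value is bounded for long horizons. The last property follows from the reachability hypothesis of \cite{MPSWF22}. As in that paper, let the gradient of the Hamiltonian $H$ be a diffeomorphism of $\R^n$. Denote the entropy production by $\sigma$, and suppose for now that the input power is at most one. Put
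\[
\Theta(t)=\max_{H(x)\le t}\ \frac{\dist^2(x,\calT)}{\sigma(x)+1/t}.
\]
Theorem~\ref{thm:upper} bounds the integral in \eqref{eq:intro} by $C\Theta(r+t_f/2)$, with constants $C$ and $r$. Its proof refines the usual dissipativity argument. The main work lies in Theorem~\ref{thm:lower}, which shows that this bound cannot be improved for \emph{any} internal dynamics with unbounded $\Theta$: for every $\vartheta<1/2$ there is an input map for which the integral is at least a constant multiple of $\Theta(\vartheta t_f)$ along a sequence of horizons. Together, the two theorems give necessary and sufficient conditions for the integral, measure and averaged turnpike properties to hold for all input maps (Corollary~\ref{cor:iff}).

In Section~\ref{sec:ex} we prove \eqref{eq:intro} on the whole state space for connected heat exchanger networks with entropy flow control and a suitable target equilibrium. We also show that \eqref{eq:intro} fails for a body with linear friction and a constant input vector transversal to $\calT$. Thus transversality alone cannot replace the a priori bound.

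\medskip
\noindent\textbf{Notation.} The gradient and Hessian of $H$ are written $H_x$ and $H_{xx}$, and $\{S,H\}_J=S_x^\top JH_x$. Norms and distances are Euclidean, $\one=(1,\dots,1)^\top$, and smooth means $C^\infty$.

\section{Reversible-irreversible port-Hamiltonian systems}

We use the following version of the system class of \cite{RMS13b,PSWFM24}.

\begin{defn}\label{def:sys}
The \emph{internal data} of a system are
\begin{itemize}
\item[(i)] a Hamiltonian $H\in C^2(\R^n)$ with $H\ge0$, and an entropy $S(x)=l^\top x$,
\item[(ii)] skew-symmetric matrices $J_1,\dots,J_N$ and continuous positive functions $\gamma_1,\dots,\gamma_N$ on $\R^n$,
\item[(iii)] a continuous skew-symmetric matrix function $J_0$ with $J_0(x)l=0$.
\end{itemize}
A \emph{port} $(g,\U)$ consists of a continuous map $g:\R^n\to\R^{n\times m}$ and a compact convex set $\U\subset\R^m$ containing $0$. The state equation is
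\begin{equation}\label{eq:sys}\tag{RIPHS}
\dot x=f(x)+g(x)u,\qquad f=\Big(J_0+\sum_{j=1}^N\gamma_j\{S,H\}_{J_j}J_j\Big)H_x .
\end{equation}
A \emph{process} is a solution $(x,u)$ with $x$ absolutely continuous and $u$ measurable with values in $\U$.
\end{defn}

The systems treated in \cite[Theorem~8]{MPSWF22} have $N=1$ and $J_0=0$. Skew-symmetry gives
\[
H_x^\top f=0,\qquad \sigma:=l^\top f=\sum_{j=1}^N\gamma_j\{S,H\}_{J_j}^2\ge0 .
\]
With the outputs $y_H=g^\top H_x$ and $y_S=g^\top l$, every process therefore satisfies
\begin{equation}\label{eq:balance}
\tfrac{\mathrm d}{\mathrm dt}H(x)=y_H^\top u,\qquad \tfrac{\mathrm d}{\mathrm dt}S(x)=\sigma(x)+y_S^\top u .
\end{equation}
The set of \emph{thermodynamic equilibria} is $\calT=\{\sigma=0\}$. It contains the set $\calE=\{f=0\}$ of uncontrolled steady states, and $\calE=\calT$ if $J_0=0$.

\subsection{Examples: heat conduction and friction}\label{subsec:models}

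\textbf{Heat exchanger networks} (cf.\ \cite{MPSWF22,PSWFM24}). Consider $n$ compartments with entropies $x=(S_1,\dots,S_n)^\top$, heat capacities $c_i>0$ and temperatures $T_i=T_{\rm ref}\,e^{(S_i-S_{\rm ref})/c_i}$. Then $H=\sum_ic_iT_i$ and $l=\one$. Let $\lambda_{ij}=\lambda_{ji}\ge0$ be the conductances. To each pair $i<j$ with $\lambda_{ij}>0$ we attach the matrix $e_je_i^\top-e_ie_j^\top$ and the function $\lambda_{ij}/(T_iT_j)$. With $J_0=0$ this gives
\begin{equation}\label{eq:network}
f_i=\sum_j\lambda_{ij}\frac{T_j-T_i}{T_i},\qquad \sigma=\sum_{i<j}\lambda_{ij}\frac{(T_i-T_j)^2}{T_iT_j}.
\end{equation}

\noindent\textbf{A body with linear friction.} Let $x=(p,s)^\top$ consist of the momentum and the entropy of a body of unit mass. Let $N=1$, $J_0=0$, $\kappa>0$ and
\begin{equation}\label{eq:frictiondata}
H=\tfrac12p^2+e^s+\eta(s),\quad l=\begin{pmatrix}0\\1\end{pmatrix},\quad J_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\gamma_1=\kappa e^{-s}.
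\end{equation}
Here $\eta$ is smooth and convex, vanishes on $[-7,\infty)$, and is a polynomial of degree two near $-\infty$. Its only purpose is to make $H_x$ a diffeomorphism of $\R^2$. We have $\sigma=\kappa p^2e^{-s}$ and $\dist(x,\calT)=|p|$. For $s\ge-7$ the temperature is $e^s$ and $f=(-\kappa p,\ \kappa p^2e^{-s})^\top$.

\subsection{The optimal control problem}

Let $\Psi\subset\R^n$ be closed, $T_0>0$, and $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$. The problem of \cite{MPSWF22} is
\begin{equation}\label{eq:ocp}\tag{OCP}
\begin{gathered}
\text{minimize }\ \mathcal J(x,u)=\int_0^{t_f}[\alpha_1y_H-\alpha_2T_0y_S]^\top u\dt\\
\text{over all processes with } x(0)=x^0,\ x(t_f)\in\Psi .
\end{gathered}
\end{equation}
Its value is denoted by $V(x^0,t_f)$. For $\Delta\ge0$, a feasible process is \emph{$\Delta$-optimal} if its cost is at most $V(x^0,t_f)+\Delta$. With $A=\alpha_1H-\alpha_2T_0S$, the balances \eqref{eq:balance} yield
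\begin{equation}\label{eq:cost}
\mathcal J(x,u)=A(x(t_f))-A(x^0)+\alpha_2T_0\int_0^{t_f}\sigma(x)\dt .
\end{equation}

\begin{assum}\label{as:cost}
We have $\alpha_2>0$, and $\{x\in\Psi:A(x)\le a\}$ is compact for every $a\in\R$.
\end{assum}

The condition $\alpha_2>0$ is also used in the proof of \cite[Theorem~8]{MPSWF22}. If $\alpha_2=0$ and $\Psi$ is a point, then every feasible process is optimal by \eqref{eq:cost}.

We record Filippov's classical compactness argument.

\begin{prop}[Existence of solutions]\label{prop:ex}
Every sequence of processes on a fixed compact interval with uniformly bounded states has a subsequence whose states converge uniformly to the state of a process. In particular, \eqref{eq:ocp} has an optimal process if feasible processes exist and their states are uniformly bounded.
\end{prop}

\begin{proof}
The states are uniformly Lipschitz. Along a subsequence they converge uniformly and the controls converge weakly-$*$ in $L^\infty$. The limit control takes values in the compact convex set $\U$, and we may pass to the limit in the integrated state equation and in \eqref{eq:cost}.
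\end{proof}

\section{Turnpikes towards thermodynamic equilibria without a priori bounds}

The following is the standing hypothesis on $H$ in \cite[Assumption~3]{MPSWF22}. We indicate in each statement whether it is needed.

\begin{assum}\label{as:ham}
$H_x:\R^n\to\R^n$ is a diffeomorphism.
\end{assum}

The turnpike notion below is that of \cite[Definition~4]{MPSWF22}, which goes back to \cite{FFOSW22}.

\begin{defn}
Problem \eqref{eq:ocp} has the \emph{integral turnpike property} on $X\subset\R^n$ if for every compact $K\subset X$ there is $C$ such that \eqref{eq:intro} holds for all $t_f>0$ and all optimal processes starting in $K$.
\end{defn}

To treat several turnpike notions at once, we call a continuous function $\psi:\R^n\to[0,\infty)$ a \emph{gauge} if on every compact set it is bounded by a multiple of $\sigma$. Part (ii) of the next lemma is the lower estimate of \cite[Lemma~5]{MPSWF22} in the present setting.

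\begin{lem}\label{lem:H}
Let Assumption~\ref{as:ham} hold. Then
\begin{itemize}
\item[(i)] $H_{xx}$ is positive definite everywhere, and $H(x)/\|x\|\to\infty$ as $\|x\|\to\infty$,
\item[(ii)] $\dist^2(\cdot,\calT)$ is a gauge.
\end{itemize}
\end{lem}

\begin{proof}
See the appendix.
\end{proof}

By (i), under Assumption~\ref{as:ham} the compactness required in Assumption~\ref{as:cost} holds for every closed $\Psi$ as soon as $\alpha_1>0$.

In place of a bound on optimal trajectories, we use a pointwise bound on the power of the port.

\begin{defn}\label{def:theta}
A \emph{power bound} is a smooth function $\pi:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\mathrm dE/\pi(E)=\infty$. A port is \emph{$\pi$-limited} if
\[
|H_x(x)^\top g(x)u|\le\pi(H(x))\qquad\text{for all }x\in\R^n,\ u\in\U .
\]
For a gauge $\psi$ and $t>0$ we set, with $\sup\emptyset=0$,
\[
\tau(x)=\int_0^{H(x)}\frac{\mathrm dE}{\pi(E)},\qquad
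\Theta_\psi(t)=\sup_{\tau(x)\le t}\ \frac{\psi(x)}{\sigma(x)+1/t}.
\]
\end{defn}

Constant and affine functions $\pi$ are typical. By \eqref{eq:balance}, every process of a $\pi$-limited port satisfies
\begin{equation}\label{eq:speed}
\big|\tfrac{\mathrm d}{\mathrm dt}\tau(x(t))\big|\le1 .
\end{equation}
The function $\Theta_\psi$ is nondecreasing. It is bounded if and only if $\psi\le L\sigma$ on $\R^n$ for some constant $L$. If $H$ has compact sublevel sets, then so has $\tau$, and $\Theta_\psi$ is finite.

Next we turn to reachability. We call a compact set $K\subset\R^n$ \emph{affordable} if there are $M,t_0>0$ such that
\begin{equation}\label{eq:afford}
V(x^0,t_f)\le M\qquad\text{for all }x^0\in K,\ t_f\ge t_0 .
\end{equation}
Let $\calC(\calE,\Psi)$ be the set of initial states of processes that meet $\calE$ and end in $\Psi$. For $J_0=0$ this is the set $\calC(\calT,\Psi)$ of \cite{MPSWF22}. Part (i) below is the comparison argument of that paper. Its constant depends on the steering control, and part (ii) supplies uniformity in the initial state.

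\begin{lem}\label{lem:afford}
\begin{itemize}
\item[(i)] If $x^0\in\calC(\calE,\Psi)$, then $\{x^0\}$ is affordable.
\item[(ii)] Let $f$ and $g$ be locally Lipschitz and let $K$ be compact. If the reachable set of each point of $K$ contains a nonempty open subset of $\calC(\calE,\Psi)$, then $K$ is affordable.
\end{itemize}
\end{lem}

\begin{proof}
For $\nu\in\N$, let $\calC_\nu$ be the set of initial states of processes on $[0,\nu]$ that satisfy $\|x\|\le\nu$, meet $\calE$ and end in $\Psi$. The costs of these processes are bounded in terms of $\nu$. Each of them can be prolonged at no cost by resting in $\calE$ with $u=0$. Hence the sets $\calC_\nu$ increase to $\calC(\calE,\Psi)$, and their compact subsets are affordable. This proves (i).

The sets $\calC_\nu$ are closed by Proposition~\ref{prop:ex}. Let $x^0\in K$ in (ii). By Baire's theorem, the reachable set of $x^0$ contains an interior point of some $\calC_\nu$. Fix a control that steers $x^0$ to this point. By continuous dependence, it steers a neighborhood of $x^0$ into $\calC_\nu$ within a bounded set. This neighborhood lies in some $\calC_{\nu'}$, and finitely many such neighborhoods cover $K$.
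\end{proof}

Suppose that $\U$ has interior points and that $f$ and the columns of $g$ are smooth and generate a Lie algebra of rank $n$ everywhere. By Krener's theorem \cite{Krener}, the reachable set of any point then has interior points arbitrarily close to that point. In this case (ii) applies to every compact subset of the interior of $\calC(\calE,\Psi)$.

We come to the two main results.

\begin{thm}[Turnpike estimate]\label{thm:upper}
Let Assumption~\ref{as:cost} hold, let $K$ be affordable with $t_0$ as in \eqref{eq:afford}, let $\psi$ be a gauge, and let $\Delta\ge0$. There are constants $C,r\ge0$, independent of $t_f$, such that every $\Delta$-optimal process starting in $K$ has the following properties.
\begin{itemize}
\item[(a)] If $\psi\le L\sigma$ on $\R^n$ for some $L$, then, with no restriction on the port,
\[
\int_0^{t_f}\psi(x)\dt\le C\qquad\text{for }t_f\ge t_0 .
\]
This extends to all $t_f>0$ if the processes of duration at most $t_0$ starting in $K$ are uniformly bounded.
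\item[(b)] If $H$ has compact sublevel sets, as it does under Assumption~\ref{as:ham}, and the port is $\pi$-limited, then
\begin{equation}\label{eq:upper}
\int_0^{t_f}\psi(x)\dt\le C\,\Theta_\psi\big(r+\tfrac12t_f\big)\qquad\text{for all }t_f>0 .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
For $t_f\ge t_0$, \eqref{eq:cost} and \eqref{eq:afford} give
\[
A(x(t_f))+\alpha_2T_0\int_0^{t_f}\sigma(x)\dt\le M+\Delta+\max_KA .
\]
By Assumption~\ref{as:cost}, there are a compact set $K_1$ and a constant $C_1$, independent of the process and of $t_f$, such that
\begin{equation}\label{eq:basic}
x(t_f)\in K_1,\qquad\int_0^{t_f}\sigma(x)\dt\le C_1 .
\end{equation}
If the processes of duration at most $t_0$ are uniformly bounded, we can enlarge $K_1$ and $C_1$ so that \eqref{eq:basic} holds for all $t_f>0$. This proves (a).

In case (b), these short processes are uniformly bounded by \eqref{eq:speed}, so \eqref{eq:basic} holds for all $t_f>0$. Let $r=\max_{K\cup K_1}\tau$ and $\hat t=r+t_f/2$. Applying \eqref{eq:speed} from both ends of the interval gives
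\[
\tau(x(t))\le r+\min\{t,t_f-t\}\le\hat t .
\]
Hence $\psi(x(t))\le\Theta_\psi(\hat t\,)\big(\sigma(x(t))+1/\hat t\,\big)$ on $[0,t_f]$. Integration yields \eqref{eq:upper} with $C=C_1+2$.
\end{proof}

The next theorem shows that no use of optimality can improve \eqref{eq:upper} for the class of $\pi$-limited ports.

\begin{thm}[Sharpness]\label{thm:lower}
Fix internal data satisfying Assumption~\ref{as:ham}, a power bound $\pi$, and a gauge $\psi$ such that $\Theta_\psi$ is unbounded. Let $\varepsilon>0$ and $t_k\to\infty$. Then there are a subsequence, again written $(t_k)$, a $\pi$-limited port $(g,[-1,1]^2)$, and points $x^0,x^1\in\calE$ such that the following holds for $\Psi=\{x^1\}$ and every $\alpha_2>0$.

We have $x^0\in\calC(\calE,\Psi)$. For every $k$ and every $t_f\ge(2+3\varepsilon)t_k$, optimal processes exist, and each of them satisfies
\begin{equation}\label{eq:lower}
\int_0^{t_f}\psi(x^\star)\dt\ge\frac\varepsilon4\,\Theta_\psi(t_k).
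\end{equation}
If the internal data are smooth, then $g$ is smooth.
\end{thm}

The port will separate $x^0$ from $x^1$ by a wall. The second law prevents the drift from crossing it, and the control can cross it only at small gates around the points where $\Theta_\psi(t_k)$ is attained. Gates at higher energy are cheaper, so longer horizons force optimal processes through more distant gates.

\begin{proof}
Write $\Theta=\Theta_\psi$. Since $\Theta$ is unbounded, $\sigma\not\equiv0$ and so $l\ne0$.

\emph{Step 1: A curve of steady states.} Let $\xi(\mu)=H_x^{-1}(\mu l)$ for $\mu\in\R$. Since $J_0l=0$ and $l^\top J_jl=0$, we have $f(\xi(\mu))=0$. With $Z=H_{xx}^{-1}l$,
\[
\xi'=Z(\xi),\qquad\tfrac{\mathrm d}{\mathrm d\mu}H(\xi)=(H_x^\top Z)(\xi)=\mu\,l^\top H_{xx}(\xi)^{-1}l .
\]
By Lemma~\ref{lem:H}, the last expression has the sign of $\mu$, and $H(\xi(\mu))\to\infty$ as $|\mu|\to\infty$. So for each $E>\min H$ the curve has exactly two points of energy $E$. We write them as $x^\pm(E)=\xi(\mu^\pm)$ with $\mu^-<0<\mu^+$; they depend continuously on $E$. If $H(x)\le E$ and $x\ne x^\pm(E)$, strict convexity gives
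\[
0\ge H(x)-E>\mu^\pm\,l^\top\big(x-x^\pm(E)\big).
\]
Thus $x^+(E)$ is the unique maximizer and $x^-(E)$ the unique minimizer of $S$ on $\{H\le E\}$. Put $s^\pm(E)=S(x^\pm(E))$, $E_*=1+\min H$, and
\[
x^0=x^+(E_*),\qquad x^1=x^-(E_*),\qquad\Xi=\{x^\pm(E):E\ge E_*\}.
\]
The set $\Xi$ is closed and contained in $\calE$.

\emph{Step 2: The gates.} We may assume that $(t_k)$ is increasing and $\Theta(t_1)>0$. Choose $z_k$ with $\tau(z_k)\le t_k$ at which $\Theta(t_k)$ is attained. Let $\psi_k,\sigma_k,E_k,s_k$ be the values of $\psi,\sigma,H,S$ at $z_k$. Since $\psi$ is a gauge, $\sigma_k>0$. For the same reason, $\psi_k/\sigma_k\ge\Theta(t_k)\to\infty$ forces $\|z_k\|\to\infty$, and hence $E_k\to\infty$.

After passing to a subsequence, we have $E_1>E_*+1$ and $E_{k+1}>E_k+2$, and there are numbers $q_1>q_2>\dots>0$ with
\begin{equation}\label{eq:toll}
\tfrac\varepsilon2a_k\le q_k\le\varepsilon a_k,\qquad a_k:=\frac{\sigma_k}{\sigma_k+1/t_k}.
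\end{equation}
Indeed, we may assume $a_k\to a\in[0,1]$. If $a=0$, we make $(a_k)$ strictly decreasing and take $q_k=\varepsilon a_k$. If $a>0$, we let $q_k$ decrease strictly to $3\varepsilon a/4$ and discard finitely many indices. Set $q_0=q_1+1$.

Let $x_k^\pm=x^\pm(E_k)$. The points $x_k^+,z_k,x_k^-$ are distinct because $\sigma_k>0$. They are not collinear because $H$ is strictly convex. Let $P_k$ be the affine plane through them, let $v,v'$ be an orthonormal basis of its direction space, and put
\[
Y_k=(v'v^\top-vv'^\top)H_x,\qquad\text{so that }H_x^\top Y_k=0 .
\]
The planar set $P_k\cap\{H\le E_k\}$ is compact and convex. The minimum of $H$ on $P_k$ is smaller than $E_k$, so the boundary of this set is a closed regular curve with nonvanishing tangent field $Y_k$. Interchanging $v$ and $v'$ if necessary, the orbit of $Y_k$ from $x_k^+$ passes through $z_k$ before it reaches $x_k^-$. Let $\Gamma_k$ be this compact arc from $x_k^+$ to $x_k^-$.

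If $l^\top Y_k=0$ at a point of $\Gamma_k$, then $S$ is constant on the supporting line at that point. The point is then an extremum of $S$ on $P_k\cap\{H\le E_k\}$, and so equals $x_k^+$ or $x_k^-$. Consequently, $l^\top Y_k<0$ on $\Gamma_k\setminus\{x_k^\pm\}$.

Choose an open ball $B_k$ around $z_k$ on whose closure
\begin{equation}\label{eq:ball}
l^\top Y_k<0,\qquad\sigma\ge\frac{\sigma_k}2,\qquad\psi\ge\frac{\psi_k}{2\sigma_k}\,\sigma .
\end{equation}
As $S$ decreases strictly along $\Gamma_k$, there is $\delta_k>0$ such that the slab $D_k=\{|S-s_k|\le\delta_k\}$ satisfies
\[
\Gamma_k\cap D_k\subset B_k,\qquad s^-(E_k)<s_k-\delta_k<s_k+\delta_k<s^+(E_k).
\]

\emph{Step 3: The motion through a gate.} Using a smooth cutoff, choose a positive continuous function $\nu_k$ on $\R^n$ that equals $2\delta_k\sigma/(q_k|l^\top Y_k|)$ on $B_k$ and is smooth if the internal data are. Let $\zeta_k\ge0$ be a smooth function with zero set $D_k$. For $\Lambda_k>0$, put $w_k=(\nu_k+\Lambda_k\zeta_k)Y_k$. Then
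\begin{equation}\label{eq:w}
H_x^\top w_k=0\ \text{ on }\R^n,\qquad l^\top w_k=-\frac{2\delta_k}{q_k}\,\sigma\ \text{ on }B_k\cap D_k .
\end{equation}
Consider the solution of $\dot x=w_k(x)$ that runs through $\Gamma_k$. While it is in $D_k$, the entropy drops by $2\delta_k$. By \eqref{eq:w}, the integral of $\sigma$ over this part is exactly $q_k$. By \eqref{eq:ball} and \eqref{eq:toll}, this part lasts at most $2q_k/\sigma_k\le2\varepsilon t_k$.

The remaining time is the integral of $1/(\nu_k+\Lambda_k\zeta_k)$ over $\Gamma_k\setminus D_k$ with respect to the flow parameter of $Y_k$. By dominated convergence, it tends to zero as $\Lambda_k\to\infty$. We fix $\Lambda_k$ so large that the whole passage through $\Gamma_k$ satisfies
\begin{equation}\label{eq:passage}
\text{duration}\le3\varepsilon t_k,\qquad\int\sigma(x)\dt<q_{k-1}.
\end{equation}

\emph{Step 4: The wall and the port.} Choose open intervals $I_k\subset(E_k-1,E_k+1)$ containing $E_k$, and continuous functions $\varphi^-<\varphi^+$ on $[0,\infty)$, such that
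\[
s^-<\varphi^-<\varphi^+<s^+\ \text{ on }[E_*,\infty),\qquad\varphi^\pm=s_k\pm\delta_k\ \text{ on }I_k .
\]
They exist by a partition of unity, since the inequalities are strict and are preserved under convex combinations. The wall
\[
\calW=\{x:\varphi^-(H(x))\le S(x)\le\varphi^+(H(x))\}
\]
is closed and disjoint from $\Xi$. Take smooth functions $\chi_0,\chi_1,\dots$ with values in $[0,1]$ such that
\begin{align*}
\chi_0&=1\text{ on }\Xi,&\operatorname{supp}\chi_0&\subset\{H_x^\top Z\ne0\}\setminus\calW,\\
\chi_k&=1\text{ on }\Gamma_k,&\operatorname{supp}\chi_k&\subset H^{-1}(I_k)\cap\big(B_k\cup(\R^n\setminus D_k)\big)\quad(k\ge1).
\end{align*}
In each line, the set on the right is an open neighborhood of the closed set on the left. The supports of $\chi_1,\chi_2,\dots$ are disjoint and locally finite. Define the two columns of $g$ by
\[
g_1=\chi_0\,\frac{\pi(H)}{H_x^\top Z}\,Z,\qquad g_2=\sum_{k\ge1}\chi_k\,(w_k-f),
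\]
with $g_1=0$ outside $\operatorname{supp}\chi_0$. Then $g$ is continuous, and it is smooth if the internal data are. Since $H_x^\top g_1=\chi_0\pi(H)$ and $H_x^\top g_2=0$, the port $(g,[-1,1]^2)$ is $\pi$-limited.

\emph{Step 5: A competitor.} The control $u=(1,0)^\top$ moves the state along $\Xi$ from $x^0$ to $x_k^+$ in time $\tau(z_k)-\tau(x^0)\le t_k$. With $u=(0,1)^\top$ we have $\dot x=w_k(x)$ on $\Gamma_k$, which leads to $x_k^-$. Then $u=(-1,0)^\top$ leads along $\Xi$ to $x^1$ in time at most $t_k$, and the state can rest there. In particular, $x^0\in\calC(\calE,\Psi)$.

Let $t_f\ge(2+3\varepsilon)t_k$. Since $\sigma=0$ on $\Xi$, \eqref{eq:passage} shows that this process is feasible and has $\int\sigma\dt<q_{k-1}$. An optimal process exists by \eqref{eq:speed} and Proposition~\ref{prop:ex}. As the endpoints are fixed, \eqref{eq:cost} shows that every optimal process satisfies
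\begin{equation}\label{eq:cheap}
\int_0^{t_f}\sigma(x^\star)\dt<q_{k-1}.
\end{equation}

\emph{Step 6: Every feasible process uses a gate.} A feasible process starts with $S>\varphi^+(H)$ and ends with $S<\varphi^-(H)$. Let $t''$ be the first time at which $S=\varphi^-(H)$, and let $t'$ be the last earlier time at which $S=\varphi^+(H)$. On $[t',t'']$ the state lies in $\calW$, where $g_1=0$. So the energy has a constant value $E$ on this interval, and almost everywhere on it
\[
\tfrac{\mathrm d}{\mathrm dt}S(x)=\Big(1-u_2\sum_{j\ge1}\chi_j\Big)\sigma+u_2\sum_{j\ge1}\chi_j\,l^\top w_j\ \ge\ -\sum_{j\ge1}\chi_j\,|l^\top w_j| .
\]
The entropy drops by $\varphi^+(E)-\varphi^-(E)>0$. Hence $E\in I_j$ for exactly one $j$, and the drop equals $2\delta_j$. On $[t',t'']$ the state then lies in $D_j$, so $\chi_j(x(t))\ne0$ implies $x(t)\in B_j$. Integrating and using \eqref{eq:w}, we obtain
\begin{equation}\label{eq:pay}
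\int_{\{t:\,x(t)\in B_j\}}\sigma(x)\dt\ge q_j .
\end{equation}
For an optimal process, \eqref{eq:cheap} and \eqref{eq:pay} give $q_j<q_{k-1}$, that is, $j\ge k$. Finally, by \eqref{eq:ball}, \eqref{eq:pay} and \eqref{eq:toll},
\[
\int_0^{t_f}\psi(x^\star)\dt\ge\frac{\psi_jq_j}{2\sigma_j}\ge\frac\varepsilon4\,\frac{\psi_j}{\sigma_j+1/t_j}=\frac\varepsilon4\,\Theta(t_j)\ge\frac\varepsilon4\,\Theta(t_k).\qedhere
\]
\end{proof}

Fix the internal data and a power bound $\pi$. We say that an estimate holds \emph{for all ports} if it holds for every $\pi$-limited port, all $\Psi$ and weights satisfying Assumption~\ref{as:cost}, and every affordable $K$, uniformly over the optimal processes starting in $K$. The constants may depend on these choices. For $d>0$, let $m_d$ be the Lebesgue measure of $\{t\in[0,t_f]:\dist(x^\star(t),\calT)>d\}$, and let $X_d=\{x:\dist(x,\calT)\ge d\}$.

\begin{cor}\label{cor:iff}
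Let Assumption~\ref{as:ham} hold.
\begin{itemize}
\item[(a)] The integral turnpike estimate \eqref{eq:intro} holds for all ports if and only if there is $c>0$ with
\begin{equation}\label{eq:global}
\sigma(x)\ge c\,\dist^2(x,\calT)\qquad\text{for all }x\in\R^n .
\end{equation}
\item[(b)] The measure turnpike estimate, $m_d=O(1)$ for every $d>0$, holds for all ports if and only if $\inf_{X_d}\sigma>0$ for every $d>0$.
\item[(c)] The averaged turnpike estimate, $m_d=o(t_f)$ for every $d>0$, holds for all ports if and only if $\tau(x)\sigma(x)\to\infty$ as $\|x\|\to\infty$ within each $X_d$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\psi$ be a gauge. By Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:afford}(i), $\int_0^{t_f}\psi(x^\star)\dt$ is bounded for all ports if and only if $\Theta_\psi$ is bounded, that is, if and only if $\psi\le L\sigma$ for some $L$. The choice $\psi=\dist^2(\cdot,\calT)$ gives (a).

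Likewise, the integral is $o(t_f)$ for all ports if and only if $\Theta_\psi(t)=o(t)$. For the necessity, apply Theorem~\ref{thm:lower} to a sequence with $\inf_k\Theta_\psi(t_k)/t_k>0$. Moreover,
\[
\frac{\Theta_\psi(t)}t=\sup_{\tau(x)\le t}\frac{\psi(x)}{1+t\sigma(x)}
\]
tends to zero if and only if $\psi/(1+\tau\sigma)\to0$ as $\|x\|\to\infty$. One implication follows by taking $t=\tau(x)$. For the other, the quotient under the supremum is at most $\psi/(1+\tau\sigma)$, and it is uniformly $O(1/t)$ on each compact set.

Now take $\psi_d=\min\{1,\max\{0,\dist(\cdot,\calT)/d-1\}\}$. These functions are gauges, they equal $1$ on $X_{2d}$ and $0$ outside $X_d$, and $m_{2d}\le\int_0^{t_f}\psi_d(x^\star)\dt\le m_d$. The two equivalences above yield (b) and (c).
\end{proof}

\begin{rem}[Relation to the a priori bound]
The conditions in (a) and (b) do not involve $\pi$. By Theorem~\ref{thm:upper}(a), they are sufficient for arbitrary ports when $t_f\ge t_0$. When \eqref{eq:global} fails, a particular port may still have bounded optimal trajectories, and then the argument of \cite{MPSWF22} applies. Corollary~\ref{cor:iff}(a) identifies the internal data for which no such information on the solutions is needed.
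\end{rem}

\begin{rem}[Intermediate growth]
Take $l$ and $J_1$ as in \eqref{eq:frictiondata}, $J_0=0$, $H=\frac12\|x\|^2$, $\gamma_1=(1+H)^{-a}$ with $a\ge0$, and $\pi\equiv1$. For $\psi=\dist^2(\cdot,\calT)=p^2$, the supremum in Definition~\ref{def:theta} is attained at $p^2=2t$, $s=0$. Thus
\[
\Theta_\psi(t)=\Big((1+t)^{-a}+\frac1{2t^2}\Big)^{-1},
\]
and the worst-case order of the integral in \eqref{eq:intro} is exactly $t_f^{\min\{a,2\}}$.
\end{rem}

\section{Set-point transitions for heat exchangers and for a body with friction}\label{sec:ex}

\subsection{Heat exchanger networks}

For the networks of Subsection~\ref{subsec:models}, the range of $H_x$ is the positive orthant, so Assumption~\ref{as:ham} does not hold. Theorem~\ref{thm:upper}(a) does not need it. From \eqref{eq:network},
\[
\sigma=\sum_{i<j}4\lambda_{ij}\sinh^2\Big(\frac{\ln T_i-\ln T_j}2\Big)\ge\sum_{i<j}\lambda_{ij}\Big(\frac{S_i-S_{\rm ref}}{c_i}-\frac{S_j-S_{\rm ref}}{c_j}\Big)^2 .
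\]
The right-hand side is a positive semidefinite quadratic form in $x-S_{\rm ref}\one$ that vanishes exactly on $\calT$. Hence every network satisfies \eqref{eq:global}. For entropy flow control, affordability can be verified as well.

\begin{prop}\label{prop:network}
Consider a connected network with constant input matrix $g\equiv G$, where $G^\top\one\ne0$ and $0\in\operatorname{int}\U$. Let $\alpha_2>0$, and let $\Psi$ be compact if $\alpha_1=0$. Suppose that there is $\bar x\in\Psi\cap\calT$ such that either $\bar x\in\operatorname{int}\Psi$ or the pair $(Df(\bar x),G)$ is controllable. Then, for every initial state, optimal processes exist for all large horizons, and \eqref{eq:ocp} has the integral turnpike property on $\R^n$.
\end{prop}

\begin{proof}
If $\alpha_1>0$, then $A=\sum_i(\alpha_1c_iT_i-\alpha_2T_0S_i)$ tends to infinity with $\|x\|$. So Assumption~\ref{as:cost} holds in all cases. With the weighted graph Laplacian $\mathcal L$, the temperature vector solves
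\[
\dot T=Q(u)T,\qquad Q(u)=\diag(c_1,\dots,c_n)^{-1}\big(\diag(Gu)-\mathcal L\big).
\]
Thus $\|\dot T\|\le C\|T\|$ and $\dot T_i\ge-CT_i$ for some $C$. Processes starting in a compact set $K$ therefore exist for all times and are uniformly bounded on bounded intervals. By Proposition~\ref{prop:ex} and Theorem~\ref{thm:upper}(a), it remains to show that $K$ is affordable.

The matrix $Q(u)$ is irreducible with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its eigenvalue $\rho(u)$ of largest real part is real and simple and has a positive left eigenvector $v(u)$. We have $\rho(0)=0$, with right eigenvector $\one$ and left eigenvector $(c_i)_i$. First-order perturbation gives
\[
\rho(u)=\frac{\one^\top Gu}{\sum_ic_i}+o(\|u\|).
\]
Hence there are $u_\pm\in\U$ with $\rho(u_-)<0<\rho(u_+)$. Under the constant control $u_\pm$,
\[
v(u_\pm)^\top T(t)=e^{\rho(u_\pm)t}\,v(u_\pm)^\top T(0),
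\]
and the left-hand side is bounded above and below by positive multiples of $H$. So one of these two controls brings the energy to the value $H(\bar x)$, in a time that is uniformly bounded on $K$.

From then on we use $u=0$. The energy is conserved and, since the network is connected, the temperatures converge exponentially to the common value $H(\bar x)/\sum_ic_i$. Thus $x(t)\to\bar x$, uniformly for $x^0\in K$. If $\bar x\in\operatorname{int}\Psi$, the state lies in $\Psi$ from a uniform time on. If $(Df(\bar x),G)$ is controllable, the linear test for local controllability \cite[Chapter~6]{LM67} provides a neighborhood of $\bar x$ that can be steered to $\bar x$ in unit time with controls in $\U$. We do so once the state has entered this neighborhood, and then rest at $\bar x$.

In both cases the control vanishes after a uniformly bounded time. Hence the cost is bounded independently of $x^0\in K$ and of $t_f$.
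\end{proof}

For two compartments and $G=(1,0)^\top$, we have $Df(\bar x)G=\frac{\lambda_{12}}{c_1}(-1,1)^\top$ at every $\bar x\in\calT$, so the pair is controllable. Proposition~\ref{prop:network} thus covers the set-point transition studied numerically in \cite[Section~4]{MPSWF22}, for every initial state.

\subsection{A body with friction}

In the model \eqref{eq:frictiondata}, friction produces little entropy when the body is hot, and \eqref{eq:global} fails. For $\pi\equiv1$ and $\psi=p^2$ we have
\[
\frac t{1+2\kappa}\le\Theta_\psi(t)\le\frac t\kappa\qquad(t\ge1).
\]
The upper bound follows from $e^s\le H$, and the lower bound from the point $(1,\ln(t/2))$. Moreover, $\tau\sigma$ stays bounded along $p=1$, $s\to\infty$. So even the averaged turnpike estimate fails for some smooth port of power at most one.

The ports of Theorem~\ref{thm:lower} are built for the purpose. We now show that the integral and measure turnpikes can also fail for a constant input vector, which pushes and heats the body at the same time. Let
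\begin{equation}\label{eq:frictionport}
\kappa=\tfrac18,\quad g=(\kappa,1)^\top,\quad\U=[-1,1],\quad x^0=(1,0)^\top,\quad\Psi=\{0\}.
\end{equation}
In the region $s\ge-7$ the dynamics are
\begin{equation}\label{eq:friction}
\dot p=\kappa(u-p),\qquad\dot s=\kappa p^2e^{-s}+u .
\end{equation}
Assumption~\ref{as:ham} holds, $g$ is transversal to $\calT=\{p=0\}$ everywhere, and the linearization at the target is controllable. The port is $\pi$-limited for an affine function $\pi$.

\begin{prop}\label{prop:friction}
For the data \eqref{eq:frictiondata}, \eqref{eq:frictionport} and any $\alpha_2>0$, we have $x^0\in\calC(\calT,\Psi)$. There is a constant $C$ such that, for all large $t_f$, optimal processes exist and each of them satisfies
\[
p^\star(t)\ge\tfrac12\quad\text{and}\quad s^\star(t)\ge\tfrac t2-4\qquad\text{for }0\le t\le\tfrac12\ln t_f-C .
\]
In particular, the optimal trajectories are not bounded uniformly in $t_f$, and both the integral and the measure turnpike estimates fail.
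\end{prop}

\begin{proof}
Write $\Sigma(t)=\int_0^t\sigma$ and $P(t)=\int_0^tp$. By \eqref{eq:cost}, optimal processes are those that minimize $\Sigma(t_f)$.

\emph{Step 1: A lower bound for every feasible process.} As long as \eqref{eq:friction} is valid, we have $|p|\le1$, $|\dot p|\le\frac14$ and $u=p+8\dot p$. Therefore
\begin{equation}\label{eq:explicit}
s=\Sigma+P-8(1-p),\qquad\tfrac{\mathrm d}{\mathrm dt}e^{\Sigma}=\kappa\,p^2e^{8(1-p)}e^{-P}.
\end{equation}
Up to the first time at which $p=\frac14$, the first identity gives $s\ge-6$. By continuity, \eqref{eq:friction} and \eqref{eq:explicit} thus remain valid up to this time, which exists because $p(t_f)=0$.

Let $t_*$ be the first time at which $p=\frac12$. Since $|\dot p|\le\frac14$, we have $t_*+1\le t_f$, the identities \eqref{eq:explicit} hold on $[0,t_*+1]$, and $\frac14\le p\le\frac34$ on $[t_*,t_*+1]$.

On $[0,t_*]$ we have $pe^{8(1-p)}\ge1$, since this function of $p$ decreases on $[\frac12,1]$. Hence
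\[
e^{\Sigma(t_*)}-1\ge\kappa\int_0^{t_*}pe^{-P}\dt=\kappa\big(1-e^{-P(t_*)}\big).
\]
On $[t_*,t_*+1]$ we have $P\le P(t_*)+\frac34$. Also $p^2e^{8(1-p)}\ge\frac9{16}e^2$ there, since this function decreases on $[\frac14,\frac34]$. So on this interval $e^\Sigma$ grows by at least
\[
\tfrac9{16}e^{5/4}\kappa\,e^{-P(t_*)}\ge\tfrac32\kappa\,e^{-P(t_*)}.
\]
As $P(t_*)\le t_*$, we conclude that
\begin{equation}\label{eq:frlower}
e^{\Sigma(t_f)}\ge1+\kappa+\tfrac\kappa2e^{-t_*}.
\end{equation}

\emph{Step 2: A competitor.} Let $R$ be large and $\omega=e^{-R}/R$. First apply $u=1$ on $[0,R]$. Then $p\equiv1$, $e^{\Sigma(R)}\le1+\kappa$ and $s(R)=R+\Sigma(R)$.

Next apply $u=-1$ until $p=0$. This takes the time $8\ln2<6$, during which $s\ge R-6$. It adds $O(e^{-R})$ to $\Sigma$ and ends with $0<s\le R+1$.

Finally, apply $u=-\omega$ for a time $\theta\ge0$, and then $u=\omega$ until $p=0$ again. As long as $s\ge-1$, we have $|p|\le\omega$ and $\sigma\le\omega^2\le\omega/2$. So under $u=-\omega$ the entropy decreases at a rate of at least $\omega/2$, and it reaches $-1$ at some $\theta=\theta_1\le2(R+2)/\omega$. For $\theta\le\theta_1$, the arc with $u=\omega$ lasts less than $6$ and increases $s$ by at most $9\omega<1$.

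The final value of $s$ depends continuously on $\theta\in[0,\theta_1]$. It is positive for $\theta=0$ and negative for $\theta=\theta_1$. Hence some $\theta$ steers the state to the origin, where it can rest. This last phase adds at most $\omega^2(\theta_1+6)=O(e^{-R})$ to $\Sigma$, and the whole transfer takes the time $O(R^2e^R)$. In particular, $x^0\in\calC(\calT,\Psi)$.

\emph{Step 3: Comparison.} For large $t_f$, the competitor with $R=\frac12\ln t_f$ is feasible. Optimal processes exist by \eqref{eq:speed} and Proposition~\ref{prop:ex}, and they satisfy
\[
e^{\Sigma(t_f)}\le1+\kappa+O\big(t_f^{-1/2}\big).
\]
With \eqref{eq:frlower}, this gives $t_*\ge\frac12\ln t_f-C$. On $[0,t_*]$ we have $p^\star\ge\frac12$, and \eqref{eq:explicit} yields $s^\star(t)\ge t/2-4$.
\end{proof}

\section{Discussion and conclusion}

The a priori bound in the turnpike theorem of \cite{MPSWF22} cannot simply be omitted, even for a constant transversal input. Under Assumptions~\ref{as:cost} and~\ref{as:ham}, it can be omitted for all ports exactly when the global inequality \eqref{eq:global} holds. In the remaining cases, $\Theta_\psi$ gives the worst-case growth of the turnpike integral over the ports with a given power bound. Fourier heat conduction with constant heat capacities satisfies \eqref{eq:global}, whereas the friction model \eqref{eq:frictiondata} does not.

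Two restrictions should be kept in mind. First, the necessity statements concern the class of all $\pi$-limited ports, and we have not characterized the turnpike property for one prescribed port. Second, the proof of Theorem~\ref{thm:lower} uses that $H_x$ is onto $\R^n$, since $H_x(x^1)$ is a negative multiple of $l$. The mechanism of Proposition~\ref{prop:friction} involves only positive temperatures, but we do not know whether Theorem~\ref{thm:lower} extends to all Hamiltonians whose gradient has a smaller range.

\begin{thebibliography}{99}

\bibitem{EMPSW24}
W.~Esterhuizen, B.~Maschke, T.~Preuster, M.~Schaller, and K.~Worthmann.
Existence of solutions to port-Hamiltonian systems: initial value problems and optimal control.
arXiv:2410.18888, 2024.

\bibitem{FFOSW22}
T.~Faulwasser, K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, M.~Schaller, and K.~Worthmann.
Manifold turnpikes, trims, and symmetries.
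\emph{Math. Control Signals Systems}, 34:759--788, 2022.

\bibitem{FKJB17}
T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin.
On turnpike and dissipativity properties of continuous-time optimal control problems.
\emph{Automatica}, 81:297--304, 2017.

\bibitem{Karsai}
A.~Karsai.
Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply.
arXiv:2301.09094, 2023.

\bibitem{Krener}
A.~J. Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.
\emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem{LM67}
E.~B. Lee and L.~Markus.
\emph{Foundations of Optimal Control Theory}.
Wiley, New York, 1967.

\bibitem{MPSWF22}
B.~Maschke, F.~Philipp, M.~Schaller, K.~Worthmann, and T.~Faulwasser.
Optimal control of thermodynamic port-Hamiltonian systems.
arXiv:2202.09086, 2022.

\bibitem{PSWFM24}
F.~Philipp, M.~Schaller, K.~Worthmann, T.~Faulwasser, and B.~Maschke.
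Optimal control of port-Hamiltonian systems: energy, entropy, and exergy.
\emph{Systems Control Lett.}, 194:105942, 2024.

\bibitem{RMS13a}
H.~Ramirez, B.~Maschke, and D.~Sbarbaro.
Irreversible port-Hamiltonian systems: a general formulation of irreversible processes with application to the CSTR.
\emph{Chem. Eng. Sci.}, 89:223--234, 2013.

\bibitem{RMS13b}
H.~Ramirez, B.~Maschke, and D.~Sbarbaro.
Modelling and control of multi-energy systems: an irreversible port-Hamiltonian approach.
\emph{Eur. J. Control}, 19:513--520, 2013.

\bibitem{SPFWM21}
M.~Schaller, F.~Philipp, T.~Faulwasser, K.~Worthmann, and B.~Maschke.
Control of port-Hamiltonian systems with minimal energy supply.
\emph{Eur. J. Control}, 62:33--40, 2021.

\bibitem{TZ18}
E.~Tr\'elat and C.~Zhang.
Integral and measure-turnpike properties for infinite-dimensional optimal control systems.
\emph{Math. Control Signals Systems}, 30, Article 3, 2018.

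\end{thebibliography}

\appendix
\section*{Appendix -- Proof of Lemma~\ref{lem:H}}

(i) For $\delta>0$, let $x_\delta$ minimize $H(x)+\delta\|x\|^2$. A minimizer exists since $H\ge0$, and $\delta\|x_\delta\|^2\le H(0)$. The optimality conditions give
\[
\|H_x(x_\delta)\|=2\delta\|x_\delta\|\le2\sqrt{\delta H(0)},\qquad H_{xx}(x_\delta)+2\delta I\succeq0 .
\]
Hence $x_\delta\to H_x^{-1}(0)$ as $\delta\to0$, and $H_{xx}$ is positive semidefinite at this point. Since $H_{xx}$ is continuous and everywhere invertible, it is positive definite on all of $\R^n$.

Let $R>0$ and $x\ne0$, and put $y=H_x^{-1}(Rx/\|x\|)$. Convexity and $H(y)\ge0$ give
\[
H(x)\ge H_x(y)^\top(x-y)\ge R\|x\|-R\max_{\|z\|=R}\|H_x^{-1}(z)\| .
\]
As $R$ is arbitrary, $H(x)/\|x\|\to\infty$.

(ii) Let $\Pi$ be the orthogonal projection onto the span of $J_1l,\dots,J_Nl$. Since $\{S,H\}_{J_j}=-(J_jl)^\top H_x$, we have $\calT=\{x:\Pi H_x(x)=0\}$. Let $K$ be compact. The functions $\gamma_j$ have positive lower bounds on $K$, so $\sigma\ge c\|\Pi H_x\|^2$ on $K$ for some $c>0$.

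Choose a closed ball centered at $0$ that contains $H_x(K)$, and let $L$ be a Lipschitz constant of $H_x^{-1}$ on it. For $x\in K$, the vector $(I-\Pi)H_x(x)$ also lies in this ball, and its preimage under $H_x$ belongs to $\calT$. Therefore
\[
\dist^2(x,\calT)\le\big\|x-H_x^{-1}\big((I-\Pi)H_x(x)\big)\big\|^2\le L^2\|\Pi H_x(x)\|^2\le\frac{L^2}c\,\sigma(x).
\]
This proves the lemma.\qed

\end{document}
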